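\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,natbib,enumerate}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Nn}{\mathcal{N}_n}
\newcommand{\ES}{ES_{n,\alpha}}
\newcommand{\hES}{\widehat{ES}_{n,\alpha}}
\newcommand{\dto}{\overset{d}{\to}}
\newcommand{\pto}{\overset{p}{\to}}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A Persistence Threshold for the Residual Bootstrap of Conditional Expected Shortfall}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
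The bootstrap intervals of \cite{HT} for the conditional Expected Shortfall start the volatility recursion from an arbitrary value, which is harmless for any fixed parameter. We let a GARCH(1,1) model approach its diffusion limit, with $\beta\to1$ and $n(1-\beta)^2\to\infty$. For the usual starting values, the intervals attain their nominal level if and only if $n(1-\beta)^3\to\infty$. If this quantity tends to zero, so does the coverage, and in between we obtain the limiting coverage explicitly. The cause is a downward bias in the estimate of $\beta$, which arises whether the starting value is too high or too low and which the fixed-design bootstrap does not reproduce. One refit with a data-driven starting value restores nominal coverage throughout the regime.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Expected Shortfall (ES) is the measure on which the Basel rules base capital for market risk. Its one-day forecast is commonly produced in two steps. A volatility model is fitted by quasi-maximum likelihood (QML), and the predicted volatility is multiplied by the empirical ES of the residuals \citep{GS,FZ15}. \cite{HT} attach three confidence intervals to this forecast by means of a fixed-design residual bootstrap, which they validate for each fixed parameter. In their simulations, coverage depends strongly on the number of tail observations $n\alpha$. It hardly reacts when the GARCH coefficient $\beta$ is raised from $0.55$ to $0.8$. Since estimates from daily returns often exceed $0.9$, it is natural to ask how far this insensitivity extends. Does persistence give rise to a second effective sample size, next to $n\alpha$?

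The available theory gives no reason to expect one. For a fixed parameter, starting values do not affect the limit law of the QML estimator \citep{BHK03,FZ04}, and the estimator of $\beta$ stays asymptotically normal in integrated and explosive models \citep{Lum,JR,FZ12}. Work on the bootstrap and on estimation risk likewise keeps the persistence fixed \citep{CPR,BHS,BSS,FHM}. Drifting GARCH parameters appear in \cite{Nel}, \cite{BHK05} and \cite{Tao}, who study the process rather than its estimation, while \cite{JL} show that fitted persistence tends to one for certain diffusion data. Closest to our question are \cite{PL}, who find by simulation that the initialization matters for persistent GARCH processes. Initial conditions are also known to matter near an autoregressive unit root \citep{ME} and in fractional models \citep{JN}. We know of no limit theory for this effect in GARCH models, or for its consequences for the bootstrap.

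In this paper we show that the second effective sample size exists and equals
\begin{align*}
\lambda_n=n(1-\beta)^3 .
\end{align*}
The exponent has a simple explanation. Write $\delta=1-\beta$. A wrong starting value spoils about $1/\delta$ terms of the quasi-likelihood, and the estimator can reduce this loss by choosing a filter that forgets faster. The resulting contribution to the score for $\log\delta$ is of order $1/\delta$, whereas the standard deviation of that score is of order $\sqrt{n\delta}$. The ratio of the two is $\lambda_n^{-1/2}$.

We make this precise for the global QML estimator, over a parameter set that uses no knowledge of $\delta$. We derive the limit laws of the estimators of $\beta$ and of the conditional ES, and the limiting coverage of the three intervals for every limit of $\lambda_n$ in $[0,\infty]$. In particular, coverage can tend to zero in a correctly specified Gaussian model with unit variance, started from the sample variance. We then show that the failure disappears after one refit, in which the starting value averages the first squared returns over the fitted memory length.

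Section \ref{sec:model} sets up the model and Section \ref{sec:est} treats the two-step estimator. Section \ref{sec:boot} contains the coverage results and the corrected intervals. Section \ref{sec:num} evaluates the limit formulas and Section \ref{sec:con} concludes. The lemmas on which the theorems rest are proved in the Appendix.

\section{Model}
\label{sec:model}

For each sample size $n$, the returns follow the GARCH(1,1) model
\begin{align}
\label{eq:model}
\epsilon_t=\sigma_t\eta_t,\qquad \sigma_{t+1}^2=\omega_0+a_0\epsilon_t^2+\beta_0\sigma_t^2,\qquad t\in\mathbb Z .
\end{align}
The parameter $\theta_0=(\omega_0,a_0,\beta_0)'$ depends on $n$, which the notation suppresses. Let $\F_t$ be generated by $\{\eta_u:u\le t\}$. For a fixed level $\alpha\in(0,1)$, the conditional ES of $\epsilon_{n+1}$ given $\F_n$ is
\begin{align*}
\ES=\mu_\alpha\sigma_{n+1},\qquad \mu_\alpha=-\EE[\eta_t\,|\,\eta_t<\xi_\alpha],
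\end{align*}
where $\xi_\alpha$ is the $\alpha$-quantile of $\eta_t$.

\begin{assumption}{(Innovations)}
\label{as:1}
The $\eta_t$ are i.i.d.\ with a continuous cdf $F$ that does not depend on $n$. We have $\EE[\eta_t^2]=1$ and $\EE[|\eta_t|^{4+\iota}+|\eta_t|^{-\iota}]<\infty$ for some $\iota>0$. The equation $F(x)=\alpha$ has a unique solution $\xi_\alpha$, and $\xi_\alpha<0$.
\end{assumption}

The negative moment exists whenever $F$ has a bounded density near zero. Throughout, $\zeta_t=\eta_t^2-1$ and $\tau^2=\Var[\zeta_t]$.

\begin{assumption}{(Persistence)}
\label{as:2}
For constants $w>0$ and $c>-\tau^2/2$,
\begin{align*}
\beta_0=1-\delta,\qquad a_0=\delta-c\delta^2,\qquad \omega_0=w\delta^2,
\end{align*}
where $\delta=\delta_n>0$ satisfies $\delta\to0$ and $n\delta^2\to\infty$. The process $\{\epsilon_t\}$ is the strictly stationary, non-anticipative solution of \eqref{eq:model}.
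\end{assumption}

This is the scaling of \cite{Nel}, under which $\sigma_t$ keeps a non-degenerate distribution as $\beta_0\to1$. The stationary solution exists for large $n$. The case $c=0$ is the integrated GARCH model, and for $c>0$ we have $\EE[\epsilon_t^2]=w/c$. The recursion forgets its starting point within about $1/\delta$ periods, while a swing in volatility lasts about $1/\delta^2$ periods. The condition $n\delta^2\to\infty$ therefore places us in the favorable situation where the sample contains many such swings. We put $\lambda_n=n\delta^3$.

\section{Estimation}
\label{sec:est}

As in \citet[Equation 3.2]{HT}, the presample is filled with arbitrary values. Setting every unobserved squared return equal to $v$ gives, for $\theta=(\omega,a,\beta)'$,
\begin{align*}
\tilde\sigma_t^2(\theta,v)=\frac{\omega}{1-\beta}+a\sum_{j=1}^{t-1}\beta^{j-1}\epsilon_{t-j}^2+\frac{a\beta^{t-1}}{1-\beta}\,v .
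\end{align*}
The starting value $v_n>0$ may depend on the data, and we write $\tilde\sigma_t(\theta)=\tilde\sigma_t(\theta,v_n)$. The QML estimator $\hat\theta_n=(\hat\omega_n,\hat a_n,\hat\beta_n)'$ is any measurable minimizer of
\begin{align}
\label{eq:qml}
\sum_{t=1}^n\Big\{\frac{\epsilon_t^2}{\tilde\sigma_t^2(\theta)}+\log\tilde\sigma_t^2(\theta)\Big\}
\qquad\text{over}\qquad \Theta_n=[n^{-1},n]\times[0,1]\times[0,1-n^{-1}].
\end{align}
Let $\hat\mu_{n,\alpha}$ be minus the average of the $k_n=\lceil\alpha n\rceil-1$ smallest residuals $\hat\eta_t=\epsilon_t/\tilde\sigma_t(\hat\theta_n)$. In the absence of ties this is the estimator in \citet[Equation 3.4]{HT}. The forecast is $\hES=\hat\mu_{n,\alpha}\,\tilde\sigma_{n+1}(\hat\theta_n)$.

\begin{assumption}{(Starting value)}
\label{as:3}
There are integers $l_n=o(n)$ and positive $\F_{l_n}$-measurable variables $R_n$ such that $v_n/\sigma_1^2-R_n\pto0$ and $R_n\dto R$, where $0<R<\infty$ almost surely.
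\end{assumption}

This covers a constant, the first squared return, any fixed weighted average of the first few squared returns and, if $c>0$, the sample mean of all squared returns. In each of these cases $\PP[R=1]=0$; see Appendix \ref{app:B}. The price of starting at $R$ times the true variance will be measured by
\begin{align}
\label{eq:G}
G(R)=\int_1^R\Big(\frac{\log y}{y-1}-\frac1y\Big)dy=-\log R-\mathrm{Li}_2(1-R),
\end{align}
where $\mathrm{Li}_2$ is the dilogarithm. We have $G(1)=0$ and $G(R)>0$ for $R\ne1$.

The analysis is carried out in the coordinates
\begin{align*}
s=\frac{a}{1-\beta},\qquad \ell=\frac{\omega}{1-\beta},\qquad x=\frac{1-\beta}{\delta},
\end{align*}
in which $\theta_0$ becomes $(s_0,\ell_0,x_0)=(1-c\delta,w\delta,1)$. Differences between parameters are scaled as
\begin{align*}
u(\theta,\bar\theta)=\sqrt n\,\big(s-\bar s,\ \ell-\bar\ell,\ \sqrt\delta\,(x-\bar x)\big)' .
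\end{align*}
With $M_t(x)=\sum_{j\ge1}\delta x(1-\delta x)^{j-1}\epsilon_{t-j}^2$ we have $\sigma_t^2=\ell_0+s_0M_t(1)$. Let a dot denote differentiation in $x$, let $\psi(e)=(\xi_\alpha-e)^+/\alpha$, and define
\begin{align*}
Z_t=\Big(1,\ \frac1{\sigma_t^2},\ \frac{\dot M_t(1)}{\sqrt\delta\,\sigma_t^2}\Big)',\qquad
S_n=\frac1{\sqrt n}\sum_{t=1}^nZ_t\zeta_t,\qquad
T_n=\frac1{\sqrt n}\sum_{t=1}^n\big(\psi(\eta_t)-\EE[\psi(\eta_t)]\big).
\end{align*}

To describe the limits, let $N_0$, $N$, $\Gamma$ and $R$ be independent. Here $N_0$ and $N$ are standard normal, and $\Gamma$ is gamma distributed with shape $\nu=1+2c/\tau^2$ and unit scale. Put
\begin{align*}
Z=\Big(1,\ \frac{\tau^2\Gamma}{2w},\ \frac{\tau N}{\sqrt2}\Big)',\qquad \Omega=\EE[Z],\qquad J=\EE[ZZ'],\qquad H=\frac{\Gamma-\nu}{\sqrt\nu}.
\end{align*}
The matrix $J$ is positive definite, with $J\mathbf e_1=\Omega$ and $J\mathbf e_3=\frac{\tau^2}2\mathbf e_3$ for the unit vectors $\mathbf e_i$. By Lemma \ref{lem:clt},
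\begin{align}
\label{eq:clt}
(S_n,T_n,Z_{n+1},R_n)\dto(S,T,Z,R).
\end{align}
The vector $(S,T)$ is centered normal and independent of $(Z,R)$, with $\Var[S]=\tau^2J$, $\Var[T]=\sigma_\alpha^2=\Var[\psi(\eta_t)]$ and $\Cov[S,T]=\Cov[\zeta_t,\psi(\eta_t)]\,\Omega$. Lemma \ref{lem:qml} gives the expansion
\begin{align}
\label{eq:uhat}
u(\hat\theta_n,\theta_0)=J^{-1}(S_n+b_n\mathbf e_3)+o_p(m_n),
\end{align}
where $b_n=G(R_n)/\sqrt{\lambda_n}$ and $m_n=1+1/\sqrt{\lambda_n}$. The third coordinate of the left side is $-\sqrt{n/\delta}\,(\hat\beta_n-\beta_0)$. Combining \eqref{eq:clt} and \eqref{eq:uhat} thus proves the first result, in which $1/\infty=0$.

\begin{theorem}\textit{(Bias of the QML estimator)}
\label{thm:1}
Suppose Assumptions \ref{as:1}--\ref{as:3} hold and $\lambda_n\to\lambda\in[0,\infty]$. Then $(1-\hat\beta_n)/(1-\beta_0)\pto1$ and
\begin{align*}
\sqrt{\frac n{2\delta}}\,(\hat\beta_n-\beta_0)&\dto N_0-\frac{\sqrt2\,G(R)}{\tau^2\sqrt\lambda}&&\text{if }\lambda>0,\\
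n\delta\,(\hat\beta_n-\beta_0)&\dto-\frac{2G(R)}{\tau^2}&&\text{if }\lambda=0 .
\end{align*}
\end{theorem}

Starting too high and starting too low both reduce the estimate of $\beta$. The recursion has long forgotten $v_n$ at time $n+1$, but the bias carries its effect into the forecast. Lemma \ref{lem:es} shows that
\begin{align}
\label{eq:es}
\sqrt n\Big(\frac{\hES}{\ES}-1\Big)=\frac{T_n}{\mu_\alpha}+\frac12(Z_{n+1}-\Omega)'J^{-1}(S_n+b_n\mathbf e_3)+o_p(m_n).
\end{align}

\begin{theorem}\textit{(Asymptotic distribution of the forecast)}
\label{thm:2}
Let $V=\sigma_\alpha^2/\mu_\alpha^2+\tau^2(H^2+N^2)/4$. Under the conditions of Theorem \ref{thm:1},
\begin{align*}
\sqrt n\Big(\frac{\hES}{\ES}-1\Big)&\dto\sqrt V\,N_0+\frac{N\,G(R)}{\tau\sqrt{2\lambda}}&&\text{if }\lambda>0,\\
n\delta^{3/2}\Big(\frac{\hES}{\ES}-1\Big)&\dto\frac{N\,G(R)}{\tau\sqrt2}&&\text{if }\lambda=0,
\end{align*}
jointly with $Z_{n+1}\dto Z$.
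\end{theorem}

\begin{proof}
Given $(Z,R)$, the variables $T/\mu_\alpha$ and $\frac12(Z-\Omega)'J^{-1}S$ are jointly normal. They are uncorrelated because $(Z-\Omega)'J^{-1}\Omega=(Z-\Omega)'\mathbf e_1=0$. Their sum therefore has variance
\begin{align}
\label{eq:V}
\frac{\sigma_\alpha^2}{\mu_\alpha^2}+\frac{\tau^2}4(Z-\Omega)'J^{-1}(Z-\Omega)=V .
\end{align}
Moreover $\frac12(Z-\Omega)'J^{-1}\mathbf e_3=N/(\tau\sqrt2)$. The claims follow from \eqref{eq:clt} and \eqref{eq:es}.
\end{proof}

The variable $N$ is the limit of a standardized, exponentially weighted sum of the most recent $\zeta_t$; see \eqref{eq:Z3}. The bias thus makes the forecast overreact. It is too high after turbulent days and too low after calm ones.

\section{Bootstrap}
\label{sec:boot}

\subsection{The Bootstrap Distribution}

We recall the procedure of \cite{HT}. A star on $\PP$ or $\EE$ indicates conditioning on $\F_n$, and we work with the exact quantiles of the bootstrap distribution.

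\begin{algorithm}\textit{(Fixed-design intervals of level $1-\gamma$)}
\label{alg:1}
\begin{enumerate}
\item Draw $\eta_1^*,\dots,\eta_n^*$ with replacement from the residuals and set $\epsilon_t^*=\tilde\sigma_t(\hat\theta_n)\eta_t^*$.
\item Let $\hat\theta_n^*$ minimize \eqref{eq:qml} with $\epsilon_t^{*2}$ in the numerator and $\tilde\sigma_t(\cdot)$ unchanged.
\item Let $\hat\mu_{n,\alpha}^*$ be minus the average of the $k_n$ smallest values of $\epsilon_t^*/\tilde\sigma_t(\hat\theta_n^*)$, and put $\hES^*=\hat\mu_{n,\alpha}^*\tilde\sigma_{n+1}(\hat\theta_n^*)$.
\item Let $q^*$ and $\bar q^*$ be the quantile functions of $\hES^*-\hES$ and of its absolute value under $\PP^*$. The equal-tailed percentile (EP), reversed-tails (RT) and symmetric (SY) intervals are
\begin{align*}
\text{EP:}&\quad\big[\hES-q^*(1-\gamma/2),\ \hES-q^*(\gamma/2)\big],\\
\text{RT:}&\quad\big[\hES+q^*(\gamma/2),\ \hES+q^*(1-\gamma/2)\big],\\
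\text{SY:}&\quad\big[\hES-\bar q^*(1-\gamma),\ \hES+\bar q^*(1-\gamma)\big].
\end{align*}
\end{enumerate}
\end{algorithm}

The bootstrap returns are generated with the same starting value that is used to fit them, so in the bootstrap world this value is correct. Accordingly, Lemma \ref{lem:es} gives an expansion without a bias term,
\begin{align}
\label{eq:esstar}
\sqrt n\Big(\frac{\hES^*}{\hES}-1\Big)=\frac{T_n^*}{\mu_\alpha}+\frac12(Z_{n+1}-\Omega)'J^{-1}S_n^*+o_p(m_n).
\end{align}
Here $S_n^*=n^{-1/2}\sum_tZ_t(\eta_t^{*2}-\EE^*[\eta_t^{*2}])$ and $T_n^*=n^{-1/2}\sum_t(\psi(\eta_t^*)-\EE^*[\psi(\eta_t^*)])$. Order symbols refer to the joint law of the data and the resampling. A term is $o_p(1)$ in this sense exactly when it tends to zero in $\PP^*$-probability, in probability.

\subsection{Coverage of the Intervals}

Let $\Phi$ be the standard normal cdf and $z_\gamma=\Phi^{-1}(1-\gamma/2)$, where $0<\gamma<1$. We can now state the main result.

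\begin{theorem}\textit{(Limiting coverage)}
\label{thm:3}
Suppose Assumptions \ref{as:1}--\ref{as:3} hold and $\lambda_n\to\lambda$. Let $CI_n$ be the EP, RT or SY interval.
\begin{enumerate}[(i)]
\item If $\lambda\in(0,\infty]$, then
\begin{align*}
\PP[\ES\in CI_n]\to\EE\big[\Phi(z_\gamma-\Delta)-\Phi(-z_\gamma-\Delta)\big],\qquad \Delta=\frac{N\,G(R)}{\tau\sqrt{2\lambda V}} .
\end{align*}
\item If $\lambda=0$ and $\PP[R=1]=0$, then $\PP[\ES\in CI_n]\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The sequence $m_n$ is bounded. Let $V_n$ be the left side of \eqref{eq:V} with $Z_{n+1}$ in place of $Z$, so that $V_n\ge\sigma_\alpha^2/\mu_\alpha^2>0$. The vector $Z_{n+1}$ is $\F_n$-measurable and tight. By Lemma \ref{lem:boot}, the conditional law of $(S_n^*,T_n^*)$ converges in probability to the law of $(S,T)$. Hence \eqref{eq:esstar} implies that the conditional law of $\sqrt{n/V_n}\,(\hES^*/\hES-1)$ converges in probability to the standard normal law. All three intervals therefore have endpoints
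\begin{align*}
\hES\Big\{1\pm\sqrt{V_n/n}\,\big(z_\gamma+o_p(1)\big)\Big\}.
\end{align*}
By Theorem \ref{thm:2}, $\sqrt{n/V_n}\,(\hES-\ES)/\hES\dto N_0+\Delta$. This limit has a continuous distribution, so the coverage tends to $\PP[|N_0+\Delta|\le z_\gamma]$.

(ii) Now $m_n\to\infty$. By \eqref{eq:esstar}, all endpoints equal $\hES\{1+o_p(m_n/\sqrt n)\}$. By Theorem \ref{thm:2}, $(\sqrt n/m_n)(\hES-\ES)/\hES$ converges in distribution to a variable that is almost surely non-zero.
\end{proof}

The integrand in (i) is strictly decreasing in $|\Delta|$ and equals $1-\gamma$ at $\Delta=0$. Passing to subsequences along which $\lambda_n$ converges gives the threshold.

\begin{corollary}
\label{cor:1}
Suppose Assumptions \ref{as:1}--\ref{as:3} hold with $\PP[R=1]=0$. The coverage of each of the three intervals tends to $1-\gamma$ if and only if $n(1-\beta_0)^3\to\infty$. It tends to zero if and only if $n(1-\beta_0)^3\to0$.
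\end{corollary}

For example, take Gaussian innovations, $w=c=1$ and $\delta=n^{-2/5}$. The returns have unit variance. Coverage tends to zero if the recursion is started from the sample variance, and also if it is started from the true unconditional variance.

\subsection{Corrected Intervals}

Computing the starting value from the first observations is an old device, known as backcasting \citep{BJ}. GARCH software offers it with a user-chosen window or smoothing weight, an example being the option \texttt{rec.init} of the R package \texttt{rugarch}. By Corollary \ref{cor:1}, a fixed window does not move the threshold. A window of the order of the memory $1/\delta$ does, and by Theorem \ref{thm:1} even the biased estimator gets this order right.

\begin{algorithm}\textit{(Refitted intervals)}
\label{alg:2}
\begin{enumerate}
\item Compute $\hat\beta_n$ with any starting value satisfying Assumption \ref{as:3}, such as $\epsilon_1^2$.
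\item Put $\hat L=\lceil1/(1-\hat\beta_n)\rceil$ and $\hat v_n=\hat L^{-1}\sum_{t=1}^{\hat L}\epsilon_t^2$.
\item Recompute the two-step estimator with starting value $\hat v_n$. Run Algorithm \ref{alg:1}, keeping $\hat v_n$ fixed across replications.
\end{enumerate}
\end{algorithm}

\begin{theorem}\textit{(Validity after refitting)}
\label{thm:4}
Under Assumptions \ref{as:1} and \ref{as:2}, with no condition on $\lambda_n$, the refitted estimators of Algorithm \ref{alg:2} satisfy
\begin{align*}
\sqrt{\frac n{2\delta}}\,(\hat\beta_n-\beta_0)\dto N_0\qquad\text{and}\qquad\sqrt n\Big(\frac{\hES}{\ES}-1\Big)\dto\sqrt V\,N_0 .
\end{align*}
The coverage of each of the three intervals tends to $1-\gamma$.
\end{theorem}

\begin{proof}
Let $L=\lceil1/\delta\rceil$. By Lemma \ref{lem:qml}, $L/2\le\hat L\le2L$ with probability tending to one. Lemma \ref{lem:vol} gives $\max_{t\le2L}|\sigma_t^2/\sigma_1^2-1|=O_p(\sqrt\delta)$, and Kolmogorov's inequality gives $\max_{j\le2L}|\sum_{t=1}^j\zeta_t|=O_p(\sqrt L)$. Hence $\hat v_n/\sigma_1^2=1+O_p(\sqrt\delta)$. This is case (B) of the Appendix, in which \eqref{eq:uhat}, \eqref{eq:es} and \eqref{eq:esstar} hold with $b_n=0$ and $m_n=1$. The arguments for Theorems \ref{thm:1}--\ref{thm:3} with $\lambda=\infty$ now apply.
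\end{proof}

The correction needs one additional optimization and no tuning constant. Where the original intervals are valid, it leaves their first-order length unchanged.

\section{Numerical Illustration}
\label{sec:num}

Table \ref{tab:1} evaluates the limit formulas for Gaussian innovations with $\lambda$ set equal to $\lambda_n$. It is not a simulation, and the approximation may be rough in the last row, where $n\delta^2=5$. The ratio $R=4$ occurs when the recursion is started from the unconditional variance and the sample opens at half the unconditional standard deviation. With $v_n=\epsilon_1^2$, a ratio of $0.1$ or less occurs in about a quarter of all samples.

\begin{table}[h]
\centering
\begin{tabular}{cccccc}
\hline\hline
&&\multicolumn{2}{c}{$R=4$}&\multicolumn{2}{c}{$R=0.1$}\\
$\beta_0$&$\lambda_n$&Bias&Coverage&Bias&Coverage\\ \hline
$0.80$&$16$&$-0.10$&$90.0$&$-0.18$&$89.9$\\
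$0.90$&$2$&$-0.28$&$89.7$&$-0.50$&$89.1$\\
$0.95$&$0.25$&$-0.78$&$87.9$&$-1.42$&$83.1$\\ \hline\hline
\end{tabular}
\caption{Limit formulas for $n=2{,}000$, $\alpha=0.05$ and nominal coverage $90\%$. Bias is the shift of $\hat\beta_n$ in Theorem \ref{thm:1}, in standard errors. Coverage (in \%) is the integrand in Theorem \ref{thm:3}(i) at a typical forecast origin, $H^2=N^2=1$.}
\label{tab:1}
\end{table}

All designs of \cite{HT} have $\lambda_n\ge4$, which is consistent with the absence of a persistence effect in their tables. The effect on the ES interval is milder than the effect on $\hat\beta_n$, because $V$ also contains the variance $\sigma_\alpha^2/\mu_\alpha^2$ of the tail average. Imprecision in the second step partly masks the bias of the first.

\section{Conclusion}
\label{sec:con}

Besides $n\alpha$, the residual bootstrap for the conditional ES has a second effective sample size, $n(1-\beta)^3$. Near the diffusion limit, and with the usual starting values, its divergence is necessary and sufficient for nominal coverage. The choice between the EP, RT and SY intervals plays no role in this, since the error lies in their common center. Restarting the recursion from an average over the fitted memory length removes the restriction.

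Our results concern the GARCH(1,1) model with $n(1-\beta)^2\to\infty$. When this quantity stays bounded, the sample contains only finitely many swings in volatility and the law of large numbers used here fails. That case remains open.

\appendix
\section{Appendix}
\subsection{Auxiliary Results and Proofs}
\label{app:A}

Assumptions \ref{as:1} and \ref{as:2} are in force, and all statements are for large $n$. We treat two cases together:
\begin{enumerate}[(A)]
\item Assumption \ref{as:3} holds, $b_n=G(R_n)/\sqrt{\lambda_n}$ and $m_n=1+1/\sqrt{\lambda_n}$;
\item $v_n/\sigma_1^2=1+O_p(\sqrt\delta)$, $R_n=1$, $b_n=0$ and $m_n=1$.
\end{enumerate}
In both cases $\log(v_n/\sigma_1^2)=O_p(1)$ and $m_n^2=o(n\delta)$.

The letter $C$ denotes a constant that does not depend on $n$, $t$ or $j$. The symbol $\Lambda_n\ge1$ denotes an $\F_n$-measurable $O_p(1)$ variable that does not depend on $t$ or $\theta$. Both may change from line to line. We write $\|\cdot\|_q$ for the $L^q$ norm and fix $2<p<p_1\le4$ with $\EE|\eta_t|^{2p_1}<\infty$. Finally, $L=\lceil1/\delta\rceil$, $X_t=\sigma_t^{-2}$ and $r_{t,j}=\sigma_{t-j}^2/\sigma_t^2$.

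\begin{lemma}
\label{lem:vol}
Fix $q\ge1$ and $K\ge1$.
\begin{enumerate}[(i)]
\item $\EE[\sigma_t^{2\varrho}]\le C$ for some $\varrho\in(0,1)$, $\|X_t\|_q\le C$ and $\|r_{t,j}\|_q\le e^{C\delta^2j}$.
\item $\|r_{t,j}-1\|_p\le C\delta\sqrt j\,e^{C\delta^2j}$ and $\|1-r_{t,j}-\delta\sum_{l=1}^j\zeta_{t-l}\|_1\le C\delta^2j\,e^{C\delta^2j}$.
\item $\sup_{t\ge1}e^{-\delta t/8}\sigma_1^2/\sigma_t^2=O_p(1)$ and $\max_{1\le t\le KL}|\sigma_t^2/\sigma_1^2-1|=O_p(\sqrt\delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $A_t=\beta_0+a_0\eta_t^2=1-c\delta^2+a_0\zeta_t$, so that $A_t\ge1/2$. The logarithm and the powers with exponent $b\le1$ have bounded second derivatives on $[1/2,\infty)$. Taylor's formula and dominated convergence give
\begin{align}
\label{eq:A}
\begin{split}
\EE[A_t^b]&=1-b\big\{c+(1-b)\tau^2/2\big\}\delta^2+o(\delta^2),\\
\EE[\log A_t]&=-(c+\tau^2/2)\delta^2+o(\delta^2).
\end{split}
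\end{align}
In particular, $\EE[A_t^{-q}]\le1+C\delta^2$, and $\EE[A_t^\varrho]\le1-\delta^2/C$ for small $\varrho>0$.

(i) The stationary solution is $\sigma_t^2=\omega_0\sum_{j\ge0}\Pi_{t,j}$ with $\Pi_{t,j}=A_{t-1}\cdots A_{t-j}$. Cut this series into blocks of $D=\lceil\delta^{-2}\rceil$ terms. Block $i\ge0$ is the product of $\Pi_{t,iD}$ and an independent variable with mean at most $C$, so its $\varrho$-th moment is at most $Ce^{-i/C}$. Summing gives $\EE[\sigma_t^{2\varrho}]\le C$. It follows that, for every $d\ge0$,
\begin{align}
\label{eq:tail}
\EE\Big[\Big(\omega_0\sum_{j\ge d}\Pi_{t,j}\Big)^\varrho\Big]=\EE\big[(\Pi_{t,d}\sigma_{t-d}^2)^\varrho\big]\le Ce^{-d\delta^2/C}.
\end{align}
The other two bounds follow from $r_{t,j}\le\Pi_{t,j}^{-1}$ and from Jensen's inequality, which gives $X_t^q\le(\omega_0D)^{-q}D^{-1}\sum_{j<D}\Pi_{t,j}^{-q}$.

(ii) Since $\sigma_{t+1}^2/\sigma_t^2=A_t+\omega_0X_t$, we have
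\begin{align}
\label{eq:loginc}
|\log(\sigma_{t+1}^2/\sigma_t^2)-\log A_t|\le C\delta^2X_t .
\end{align}
Also $|\log A_t|\le C\delta(1+|\zeta_t|)$ and $|\log A_t-\delta\zeta_t|\le C\delta^2(1+\zeta_t^2)$. With \eqref{eq:A} and the Marcinkiewicz--Zygmund inequality this yields
\begin{align*}
\|\log r_{t,j}\|_{p_1}\le C(\delta\sqrt j+\delta^2j),\qquad \Big\|\log r_{t,j}+\delta\sum_{l=1}^j\zeta_{t-l}\Big\|_1\le C\delta^2j .
\end{align*}
Now use $|r-1|\le(1+r)|\log r|$ and $|r-1-\log r|\le(1+r)\log^2r$, together with (i) and H\"older's inequality.

(iii) The first quantity is bounded by the supremum of the non-negative supermartingale $e^{-\delta t/8}(A_1\cdots A_{t-1})^{-1}$. The second claim follows from \eqref{eq:A}, \eqref{eq:loginc} and Kolmogorov's inequality.
\end{proof}

The ratio of the fitted to the true variance is
\begin{align*}
y_t(\theta)=\frac{\tilde\sigma_t^2(\theta)}{\sigma_t^2}=\ell X_t+s\{P_t(x)+I_t(x)\},
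\end{align*}
where $P_t(x)=M_t(x)X_t$ is stationary and $I_t(x)=(1-\delta x)^{t-1}\{v_n-M_1(x)\}X_t$ is the start-up error. In particular, $y_t(\theta_0)=1+s_0I_t(1)$.

\begin{lemma}
\label{lem:filter}
There are stationary $\F_{t-1}$-measurable variables $U_t\ge1+X_t$ and $W_t\ge1$, with $\|U_t\|_p\le C$ and $\|W_t\|_q\le C$ for each fixed $q$, such that the following holds. For $1\le t\le n+1$, $s,x\in[1/2,2]$, $\ell\in[0,1]$ and $i=0,1,2$,
\begin{gather*}
|\partial_x^i\{P_t(x)-1\}|\le\sqrt\delta\,U_t,\qquad
|\partial_x^iI_t(x)|\le\Lambda_n\Big(\Big|\frac{v_n}{\sigma_1^2}-1\Big|+\sqrt\delta\Big)e^{-\delta t/8},\\
y_t(\theta)+1/y_t(\theta)\le\Lambda_nW_t .
\end{gather*}
\end{lemma}

\begin{proof}
Let $\Xi_{t,j}=\sum_{l=1}^j(\epsilon_{t-l}^2X_t-1)$. The weights in $M_t(x)$ sum to one, so summation by parts gives
\begin{align*}
P_t(x)-1=\sum_{j\ge1}(\delta x)^2(1-\delta x)^{j-1}\,\Xi_{t,j}.
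\end{align*}
The coefficients and their first two derivatives in $x$ are bounded by $C\delta^2e^{-\delta j/4}$. The first inequality therefore holds with $U_t=1+X_t+C\delta^{3/2}\sum_je^{-\delta j/4}|\Xi_{t,j}|$. Summing the recursion \eqref{eq:model} over $j$ periods shows that
\begin{align*}
a_0\Xi_{t,j}=1-r_{t,j}+\delta\sum_{l=1}^j(r_{t,l}-1)+j\delta^2(c-wX_t).
\end{align*}
By Lemma \ref{lem:vol}, $\|\Xi_{t,j}\|_p\le C\sqrt j(1+\delta j)e^{C\delta^2j}$ and $\|\Xi_{t,j}\|_q\le C\delta^{-1}(1+\delta j)e^{C\delta^2j}$. Hence $\|U_t\|_p\le C$ and $\|\sqrt\delta\,U_t\|_q\le C$.

For the second inequality, write $I_t(x)=(1-\delta x)^{t-1}\{v_n/\sigma_1^2-P_1(x)\}\sigma_1^2/\sigma_t^2$. The first factor and its first two derivatives are at most $Ce^{-\delta t/4}$ in absolute value. Apply the first inequality at $t=1$ and Lemma \ref{lem:vol}(iii).

For the third, let $\bar\eta_t^2=L^{-1}\sum_{j=1}^L\eta_{t-j}^2$ and $W_t=1+X_t+\sqrt\delta\,U_t+1/\bar\eta_t^2$. The inequality of arithmetic and geometric means and Jensen's inequality give
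\begin{align*}
\EE[(\bar\eta_t^2)^{-q}]\le\big(\EE|\eta_t|^{-2q/L}\big)^L\le\big(\EE|\eta_t|^{-\iota}\big)^{2q/\iota},
\end{align*}
so that $\|W_t\|_q\le C$. The upper bound on $y_t(\theta)$ follows from the first two inequalities. If $t\le L$, then $\tilde\sigma_t^2(\theta)\ge v_n/C$, and Lemma \ref{lem:vol}(iii) gives $1/y_t(\theta)\le\Lambda_n$. If $t>L$, put $B_t=\delta\sum_{j=1}^L\epsilon_{t-j}^2$. Then $\tilde\sigma_t^2(\theta)\ge B_t/C$ and $B_t\ge\beta_0^L\sigma_{t-L}^2\bar\eta_t^2$. Since $\sigma_{t-L}^2\ge\ell_0$, we also have
\begin{align*}
\sigma_t^2\le\sigma_{t-L}^2+L\omega_0+2B_t\le3\sigma_{t-L}^2+2B_t .
\end{align*}
Thus $1/y_t(\theta)\le CW_t$.
\end{proof}

\begin{lemma}
\label{lem:clt}
We have $\|Z_t\|_p\le C$ and $n^{-1}\sum_{t=1}^nZ_tZ_t'\pto J$, and \eqref{eq:clt} holds.
\end{lemma}

\begin{proof}
The moment bound follows from $|Z_t|\le2U_t$. Differentiating the recursion $M_{t+1}(x)=(1-\delta x)M_t(x)+\delta x\epsilon_t^2$ gives $\dot M_{t+1}(1)=\beta_0\dot M_t(1)+(\sigma_{t+1}^2-\sigma_t^2)/s_0$. Hence $s_0\dot P_t(1)=\delta\sum_{j\ge1}\beta_0^{j-1}(1-r_{t,j})$. By Lemma \ref{lem:vol}(ii), the third coordinate of $Z_t$ satisfies
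\begin{align}
\label{eq:Z3}
\Big\|Z_{t,3}-\sqrt\delta\sum_{l\ge1}\beta_0^{l-1}\zeta_{t-l}\Big\|_1\le C\sqrt\delta .
\end{align}
Lyapunov's theorem shows that $Z_{t,3}\dto\tau N/\sqrt2$.

By \eqref{eq:A} and the functional central limit theorem, the process $\log\Pi_{t,\lfloor z/\delta^2\rfloor}$ converges on compact sets to $\tau B(z)-(c+\tau^2/2)z$, where $B$ is a standard Brownian motion. Together with \eqref{eq:tail}, this gives
\begin{align*}
\sigma_t^2\dto w\int_0^\infty e^{\tau B(z)-(c+\tau^2/2)z}dz .
\end{align*}
\cite{Duf} shows that, for $b>0$, the integral $\int_0^\infty e^{\tau B(z)-bz}dz$ is distributed as $2/\tau^2$ divided by a unit-scale gamma variable with shape $2b/\tau^2$. Hence $X_t\dto\tau^2\Gamma/(2w)$, in agreement with \cite{Nel}. Let $h=\lceil\delta^{-3/2}\rceil$. Up to $o_p(1)$, the variable $Z_{t,3}$ is a function of $\eta_{t-1},\dots,\eta_{t-h}$, while $X_t=X_{t-h}+o_p(1)$ by Lemma \ref{lem:vol}(ii). The two limits are therefore independent. Thus $Z_t\dto Z$, and $\EE[Z_tZ_t']\to J$ by uniform integrability.

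Choose integers $d=d_n=o(n)$ with $d\delta^2\to\infty$ and, in case (A), $d\ge l_n$. By \eqref{eq:tail} and \eqref{eq:Z3}, $Z_t$ is within $o_p(1)$ of a function of $\eta_{t-1},\dots,\eta_{t-d}$. Since $Z_t$ is bounded in $L^p$, truncation shows that $Z_t^\circ=\EE[Z_t|\eta_{t-1},\dots,\eta_{t-d}]$ satisfies $\|Z_t-Z_t^\circ\|_2\to0$. The matrices $Z_t^\circ Z_t^{\circ\prime}$ are $d$-dependent and uniformly integrable. Truncation and Chebyshev's inequality now give the law of large numbers.

The martingale central limit theorem, with Lyapunov exponent $p$, yields $(S_n,T_n)\dto(S,T)$. These sums change by $o_p(1)$ if we replace $Z_t$ by $Z_t^\circ$ and keep only the terms with $2d<t\le n-d$. The modified sums, $Z_{n+1}^\circ$ and $R_n$ depend on disjoint sets of innovations. This proves \eqref{eq:clt}.
\end{proof}

The parameter $\beta$ affects the average criterion only at order $\delta$, so the usual consistency argument does not apply. The next two lemmas replace it. The first is modeled on likelihood ratio inequalities such as those of \cite{WS}. Let $K_n=n^{1/p}$.

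\begin{lemma}
\label{lem:exp}
Fix $K\ge1$ and a filtration. Let $e_1,\dots,e_n$ be adapted and identically distributed, each independent of the past, with $e_t^2\le K_n$ and $\EE[e_t^4]\le K$. Put $\varkappa=\EE[e_t^2]-1$. For each $\vartheta$ in a box contained in $[0,n]^4$, let $\rho_t(\vartheta)>0$ be predictable. Let $\mathcal A$ be the event that, for all $t\le n$, we have $\rho_t\le n^K$ on the box and $\log\rho_t$ is Lipschitz with constant $n^K$. There is $C=C(K)$ such that, if $|\varkappa|\le1/C$, then
\begin{align*}
\sum_{t=1}^n\big\{e_t^2(\rho_t-1)-\log\rho_t\big\}\ge\frac1C\sum_{t=1}^n\min(1,\log^2\rho_t)-CK_n\log^2n-Cn\varkappa^2
\end{align*}
holds for all $\vartheta$ on $\mathcal A$, outside an event of probability at most $1/n$.
\end{lemma}

\begin{proof}
Let $f(\rho)=\min(\rho-1,2\log^+\rho)$ and $D(\rho)=f(\rho)-\log\rho$. There is a number $\rho_1\in(3,4)$ such that $f(\rho)=\rho-1$ for $\rho\le\rho_1$ and $f(\rho)=2\log\rho$ beyond it. Checking these two ranges gives
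\begin{align*}
\min(1,\log^2\rho)\le CD,\qquad f^2\le C(1+\log^+\rho)D,\qquad|f|\le C(\sqrt D+D).
\end{align*}
Both $f$ and $D$ are Lipschitz functions of $\log\rho$. Write $f_t=f(\rho_t)$, $D_t=D(\rho_t)$ and $\bar\zeta_t=e_t^2-\EE[e_t^2]$. The $t$-th term on the left of the claim is at least $D_t+\varkappa f_t+\bar\zeta_tf_t$. For small $|\varkappa|$ we have $|\varkappa f_t|\le D_t/4+C\varkappa^2$. It therefore suffices to show that $\sum_t(\bar\zeta_tf_t+D_t/4)\ge-CK_n\log^2n$ for all $\vartheta$.

Fix $\vartheta$ and replace $\rho_t$ by one whenever it exceeds $n^K$, which changes nothing on $\mathcal A$. Let $\kappa=1/(C_1K_n\log n)$ with $C_1$ large. Then $|\kappa\bar\zeta_tf_t|\le1$, so the conditional expectation of $\exp(-\kappa\bar\zeta_tf_t)$ given the past is at most $\exp(K\kappa^2f_t^2)\le\exp(\kappa D_t/4)$. By Markov's inequality,
\begin{align*}
\PP\Big[\sum_t(\bar\zeta_tf_t+D_t/4)<-z\Big]\le e^{-\kappa z}.
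\end{align*}
Take $z=CK_n\log^2n$ and a union bound over a grid of mesh $n^{-K-3}$, which has polynomially many points. On $\mathcal A$, moving $\vartheta$ to the nearest grid point changes the sum by at most $C$.
\end{proof}

\begin{lemma}
\label{lem:id}
If a random sequence $\theta\in\Theta_n$ satisfies $\sum_{t=1}^n\min\{1,\log^2y_t(\theta)\}=o_p(n\delta)$, then its coordinates satisfy $(s,\ell,x)\pto(1,0,1)$.
\end{lemma}

\begin{proof}
We show that one block of length $L$ determines the parameter. Draw $t_0$ uniformly from $\{0,\dots,n-L-1\}$, independently of everything else. Averaging over $t_0$ and using Markov's inequality gives
\begin{align*}
\sum_{i=1}^{L+1}\min\{1,\log^2y_{t_0+i}(\theta)\}=o_p(1).
\end{align*}
Relabel time $t_0+i$ as $i$. By stationarity, this does not change the law of $\{(\sigma_i,\eta_i)\}$. By Lemma \ref{lem:vol}, the errors $h_i=\tilde\sigma_i^2(\theta)-\sigma_i^2$ then satisfy $\sum_{i=1}^{L+1}h_i^2=o_p(1)$. Subtracting the recursions for $\tilde\sigma_i^2(\theta)$ and $\sigma_i^2$ gives
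\begin{align}
\label{eq:rec}
h_{i+1}-h_i+\delta xh_i=B_0+B_1\sigma_i^2+B_2\sigma_i^2\zeta_i,
\end{align}
where $B_0=\omega-\omega_0$, $B_2=a-a_0$ and $B_1=B_2-\delta(x-1)$.

Let $\chi\ne0$ be smooth with compact support in $(0,1)$. Put $\chi_i=\chi(i/L)$ and $\phi_i=L(\chi_i-\chi_{i-1})$. Multiply \eqref{eq:rec} by $\phi_i/\sqrt L$ and sum over $1\le i\le L$. The term $B_0$ drops out because $\sum_i\phi_i=0$. Since $|\phi_i|\le C$ and $|\phi_{i+1}-\phi_i|\le C\delta$, summation by parts and the Cauchy--Schwarz inequality show that the left side is $\delta(1+x)\,o_p(1)$.

For the right side, use $\sum_i\phi_i\sigma_i^2=-L\sum_i\chi_i(\sigma_{i+1}^2-\sigma_i^2)$ and $\sigma_{i+1}^2-\sigma_i^2=a_0\sigma_i^2\zeta_i+\delta^2(w-c\sigma_i^2)$. We obtain
\begin{align*}
\frac1{\sqrt L}\sum_i\phi_i\sigma_i^2=-\frac{\sigma_1^2}{\sqrt L}\sum_i\chi_i\zeta_i+o_p(1),\qquad
\frac1{\sqrt L}\sum_i\phi_i\sigma_i^2\zeta_i=\frac{\sigma_1^2}{\sqrt L}\sum_i\phi_i\zeta_i+o_p(1).
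\end{align*}
Here $\sigma_i^2$ was replaced by $\sigma_1^2$, at the cost of martingales whose predictable quadratic variation is $o_p(1)$ by Lemma \ref{lem:vol}(iii).

Do this for two functions $\chi$ with disjoint supports. The result is a linear system for $(B_1,B_2)$ whose $2\times2$ matrix does not involve $\theta$. The two functions and their derivatives are mutually orthogonal in $L^2[0,1]$. After division by $\sigma_1^2$, the matrix therefore converges in distribution to one with independent non-degenerate normal entries, and its inverse is $O_p(1)$. Consequently $|B_1|+|B_2|=\delta(1+x)\,o_p(1)$. As $B_2-B_1=\delta(x-1)$, this forces $x\pto1$. Then $B_1$ and $B_2$ are $o_p(\delta)$, and $s\pto1$. Finally, summing \eqref{eq:rec} without weights gives $LB_0=o_p(1)$, so that $\ell\pto0$.
\end{proof}

The local analysis is shared by the \emph{original scheme} and the \emph{bootstrap scheme}, for which we write
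\begin{align*}
(e_t,\bar y_t,\bar\theta)=(\eta_t,1,\theta_0)\qquad\text{and}\qquad(e_t,\bar y_t,\bar\theta)=(\eta_t^*,y_t(\hat\theta_n),\hat\theta_n),
\end{align*}
respectively. Up to a term free of $\theta$, the criterion is
\begin{align*}
Q(\theta)=\sum_{t=1}^nq_t(y_t(\theta)),\qquad q_t(y)=\frac{e_t^2\bar y_t}y+\log y,
\end{align*}
and the residuals at $\theta$ are $e_t\{\bar y_t/y_t(\theta)\}^{1/2}$. Let $F_n$ be the law of $e_t$, taken under $\PP^*$ in the bootstrap scheme. We need the property
\begin{align}
\label{eq:E}
F_n\to F\ \text{weakly in probability},\qquad\int|e|^{2p_1}dF_n(e)=O_p(1).
\end{align}
It is trivial in the original scheme. Lemma \ref{lem:qml}, which uses only the original scheme, establishes it for the bootstrap.

Property \eqref{eq:E} has two consequences. First, if $Y_t\ge0$ is $\F_{t-1}$-measurable, then Markov's inequality gives
\begin{align}
\label{eq:markov}
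\sum_{t=1}^n(1+e_t^2)Y_t=O_p\Big(\sum_{t=1}^n\EE[Y_t]\Big).
\end{align}
Second, if $\varphi$ is $F$-almost everywhere continuous and $|\varphi(e)|\le1+e^2$, then
\begin{align}
\label{eq:lln}
\frac1n\sum_{t=1}^n\varphi(e_t)Z_tZ_t'\pto\EE[\varphi(\eta_t)]\,J .
\end{align}
Indeed, $\int\varphi\,dF_n\pto\int\varphi\,dF$, the centered average is $o_p(1)$ by the von Bahr--Esseen inequality for martingales with exponent $p/2$, and Lemma \ref{lem:clt} applies. The first column of \eqref{eq:lln} reads $n^{-1}\sum_t\varphi(e_t)Z_t\pto\EE[\varphi(\eta_t)]\Omega$.

Let $\Nn=\{\theta\in\Theta_n:|s-1|+\ell+|x-1|\le\varepsilon_n\}$, where $\sqrt\delta\le\varepsilon_n\to0$. We let $\varepsilon_n$ decrease so slowly that $\Nn$ contains, with probability tending to one, each of the consistent sequences considered below. For $\theta,\bar\theta\in\Nn$ and $u=u(\theta,\bar\theta)$ we have exactly
\begin{gather*}
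y_t(\theta)-y_t(\bar\theta)=\frac{u'\tilde Z_t(\theta)}{\sqrt n},\\
\tilde Z_t(\theta)=\Big((P_t+I_t)(\bar x),\ X_t,\ \frac s{\sqrt\delta}\int_0^1(\dot P_t+\dot I_t)\big(\bar x+z(x-\bar x)\big)dz\Big)' .
\end{gather*}
The error in replacing $\tilde Z_t(\theta)$ by $Z_t$ will be controlled by
\begin{align*}
Y_t=W_t^4\big\{\varepsilon_nU_t+U_t\min(1,\varepsilon_nU_t)+(U_t+\delta^{-1/2})e^{-\delta t/8}\big\}.
\end{align*}
By H\"older's inequality and $n\delta^2\to\infty$, we have $n^{-1}\sum_{t=1}^n\EE[Y_t^2]\to0$ and $Y_{n+1}\pto0$.

\begin{lemma}
\label{lem:local}
In either scheme, suppose that \eqref{eq:E} holds and $\PP[\bar\theta\in\Nn]\to1$. Uniformly in $\theta\in\Nn$,
\begin{align}
\label{eq:quad}
Q(\theta)-Q(\bar\theta)=u'\mathcal L(\theta)+\tfrac12u'\{J+o_p(1)\}u,\qquad\mathcal L(\theta)=\frac1{\sqrt n}\sum_{t=1}^nq_t'(y_t(\bar\theta))\tilde Z_t(\theta).
\end{align}
Moreover, if $\theta,\bar\theta\in\Nn$, then for $j\in\{1/2,1\}$ and $t\le n+1$,
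\begin{align}
\label{eq:ratio}
\Big|\Big(\frac{\bar y_t}{y_t(\theta)}\Big)^j-1+\frac{j\,u'Z_t}{\sqrt n}\Big|\le\Lambda_n\Big(\frac{|u|}{\sqrt n}Y_t+W_t^4e^{-\delta t/8}\Big).
\end{align}
\end{lemma}

\begin{proof}
On $\Nn$, Lemma \ref{lem:filter} gives
\begin{align*}
|\tilde Z_t(\theta)-Z_t|\le\Lambda_n(\varepsilon_nU_t+\delta^{-1/2}e^{-\delta t/8}),\qquad|y_t(\theta)-1|\le\Lambda_n(\varepsilon_nU_t+e^{-\delta t/8}).
\end{align*}
Let $\breve y_t$ lie between $y_t(\theta)$ and $y_t(\bar\theta)$, and let $\Psi_t=\bar y_t^{\,j_1}\breve y_t^{\,j_2}$ with $|j_1|+|j_2|\le3$. The last inequality of Lemma \ref{lem:filter} and the mean value theorem give $\Psi_t\le\Lambda_nW_t^3$ and $|\Psi_t-1|\le\Lambda_nW_t^4\min(1,\varepsilon_nU_t+e^{-\delta t/8})$. Hence
\begin{align}
\label{eq:master}
|\Psi_t\tilde Z_t(\theta)-Z_t|\le\Lambda_nY_t .
\end{align}
Expand $q_t$ to second order in $y$ around $y_t(\bar\theta)$. The second-order terms add up to
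\begin{align*}
\frac1{2n}\sum_{t=1}^n\Big\{2e_t^2\big(\bar y_t^{1/2}\breve y_t^{-3/2}u'\tilde Z_t(\theta)\big)^2-\big(\breve y_t^{-1}u'\tilde Z_t(\theta)\big)^2\Big\}.
\end{align*}
By \eqref{eq:master}, \eqref{eq:markov}, \eqref{eq:lln} and the Cauchy--Schwarz inequality, this is $\frac12u'\{J+o_p(1)\}u$.

For \eqref{eq:ratio}, apply the mean value theorem to $y\mapsto(\bar y_t/y)^j$ and use \eqref{eq:master}. The value of this function at $y_t(\bar\theta)$ is one in the bootstrap scheme. In the original scheme it is within $\Lambda_nW_t^4e^{-\delta t/8}$ of one.
\end{proof}

\begin{lemma}
\label{lem:qml}
The coordinates of $\hat\theta_n$ converge in probability to $(1,0,1)$, and \eqref{eq:uhat} holds. The bootstrap scheme satisfies \eqref{eq:E}, and $\EE^*[\eta_t^{*2}]-1=o_p(m_n/\sqrt n)$.
\end{lemma}

\begin{proof}
\textit{Step 1: consistency.} Apply Lemma \ref{lem:exp} with $e_t^2=\min(\eta_t^2,K_n)$, $\vartheta=(\theta,v)\in\Theta_n\times[0,n]$ and $\rho_t=\sigma_t^2/\tilde\sigma_t^2(\theta,v)$. With probability tending to one, no $\eta_t^2$ is truncated and $v_n\le n$. Also $n\varkappa^2\le CnK_n^{2-2p}\to0$. By Lemma \ref{lem:vol}(i), $\max_{t\le n}(\sigma_t^2+\epsilon_t^2)$ is bounded by a fixed power of $n$ with probability tending to one. Since $\omega\ge1/n$ and $1-\beta\ge1/n$ on $\Theta_n$, it follows that $\PP[\mathcal A]\to1$ for large $K$.

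At $v=v_n$, the left side in Lemma \ref{lem:exp} is minimized by $\hat\theta_n$. Its value at $\theta_0$ is at most
\begin{align*}
\Lambda_n\sum_{t=1}^n(1+\eta_t^2)W_te^{-\delta t/8}=O_p(1/\delta).
\end{align*}
Both $1/\delta$ and $K_n\log^2n$ are $o(n\delta)$. Hence
\begin{align}
\label{eq:fit}
\sum_{t=1}^n\min\{1,\log^2y_t(\hat\theta_n)\}=o_p(n\delta),
\end{align}
and Lemma \ref{lem:id} gives consistency.

\textit{Step 2: the stationary part of $\mathcal L$.} Write $y_t^0=y_t(\theta_0)$, so that $q_t'(y_t^0)=1/y_t^0-\eta_t^2/(y_t^0)^2$. By Lemma \ref{lem:filter},
\begin{align*}
|q_t'(y_t^0)|\le\Lambda_n(1+\eta_t^2)W_t^2,\qquad|q_t'(y_t^0)+\zeta_t|\le\Lambda_n(1+\eta_t^2)W_t^4e^{-\delta t/8}.
\end{align*}
Let $\tilde Z_t^P(\theta)$ be $\tilde Z_t(\theta)$ with $I_t$ deleted, so that $|\tilde Z_t^P(\theta)|\le CU_t$. Its contribution to $\mathcal L(\theta)$ is $-n^{-1/2}\sum_t\zeta_t\tilde Z_t^P(\theta)+O_p(1/(\delta\sqrt n))$.

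We claim that this is $-S_n+o_p(1)$ uniformly on $\Nn$. In the first coordinate the difference is a martingale with variance $O(\delta)$, and in the second there is none. For the third, put $\mathcal M(x)=(n\delta)^{-1/2}\sum_t\zeta_t\dot P_t(x)$. Then $\EE[\dot{\mathcal M}(x)^2]\le C$, so
\begin{align}
\label{eq:osc}
\sup_{|x-1|\le\varepsilon_n}|\mathcal M(x)-\mathcal M(1)|\le\int_{1-\varepsilon_n}^{1+\varepsilon_n}|\dot{\mathcal M}(x)|\,dx=o_p(1).
\end{align}
As $\mathcal M(1)$ is the third coordinate of $S_n$ and $|s-1|\le\varepsilon_n$, the claim follows.

\textit{Step 3: the start-up part of $\mathcal L$.} In the first coordinate, $I_t$ contributes $O_p(1/(\delta\sqrt n))=o_p(1)$. In the third, it contributes $s/\sqrt{\lambda_n}$ times an average, over values of $x$ within $\varepsilon_n$ of one, of
\begin{align*}
\mathcal B(x)=\delta\sum_{t=1}^nq_t'(y_t^0)\dot I_t(x).
\end{align*}
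In case (B), Lemma \ref{lem:filter} gives $\sup_x|\mathcal B(x)|=O_p(\sqrt\delta)$. The contribution is then $O_p(1/(\delta\sqrt n))=o_p(1)$.

In case (A), fix $K$. The terms with $t>KL$ are bounded in total by $\Lambda_n$ times a variable with mean at most $Ce^{-K/8}$. Put $y_R(z)=1+(R-1)e^{-z}$. Lemmas \ref{lem:vol}(iii) and \ref{lem:filter} give, uniformly in $t\le KL$ and $|x-1|\le\varepsilon_n$,
\begin{align*}
y_t^0=y_{R_n}(\delta t)+o_p(1),\qquad\dot I_t(x)=\delta t\,y_{R_n}'(\delta t)+o_p(1).
\end{align*}
By the weak law of large numbers on subintervals, $\delta\sum_{t\le KL}\eta_t^2\varphi(\delta t)\pto\int_0^K\varphi$ uniformly over any bounded equicontinuous family of functions $\varphi$. The functions that occur here form such a family when $R_n$ is confined to a compact subset of $(0,\infty)$. Let $g(y)=1/y+\log y-1$. Letting first $n$ and then $K$ tend to infinity, we obtain, uniformly in $x$,
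\begin{align*}
\mathcal B(x)=\int_0^\infty z\,g'(y_{R_n}(z))\,y_{R_n}'(z)\,dz+o_p(1)=-G(R_n)+o_p(1).
\end{align*}
The last equality is \eqref{eq:Gint}. In both cases, therefore, $\mathcal L(\theta)=-(S_n+b_n\mathbf e_3)+o_p(m_n)$ uniformly on $\Nn$.

\textit{Step 4: the minimizer.} Let $u^\circ=J^{-1}(S_n+b_n\mathbf e_3)$. Its first two coordinates are $O_p(1)$ and its third is $O_p(m_n)$. The corresponding parameter has $s\pto1$, $x\pto1$ and $\ell=w\delta+O_p(n^{-1/2})$, so that $\omega=w\delta^2(1+o_p(1))$. It thus lies in $\Nn\subset\Theta_n$ with probability tending to one. Let $\hat u=u(\hat\theta_n,\theta_0)$. Comparing the values of \eqref{eq:quad} at $\hat u$ and $u^\circ$ gives
\begin{align*}
|\hat u-u^\circ|^2\le o_p(1)\,(m_n^2+|\hat u|^2).
\end{align*}
This proves \eqref{eq:uhat}.

\textit{Step 5: the residuals.} By \eqref{eq:ratio} with $j=1/2$ and \eqref{eq:markov}, we have $n^{-1}\sum_t|\hat\eta_t-\eta_t|\pto0$. Moreover $\hat\eta_t^2\le\Lambda_n\eta_t^2W_t$, where $\eta_t$ and $W_t$ are independent. These two facts give \eqref{eq:E}. Finally, \eqref{eq:ratio} with $j=1$, \eqref{eq:markov} and \eqref{eq:lln} yield
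\begin{align*}
\frac1{\sqrt n}\sum_{t=1}^n(\hat\eta_t^2-1)=\mathbf e_1'S_n-\Omega'\hat u+o_p(m_n).
\end{align*}
The right side is $o_p(m_n)$ by \eqref{eq:uhat}, because $\Omega'J^{-1}=\mathbf e_1'$.
\end{proof}

\begin{lemma}
\label{lem:boot}
The conditional law of $(S_n^*,T_n^*)$ converges in probability to the law of $(S,T)$, and $u(\hat\theta_n^*,\hat\theta_n)=J^{-1}S_n^*+o_p(m_n)$.
\end{lemma}

\begin{proof}
Under $\PP^*$ the summands of $(S_n^*,T_n^*)$ are independent and centered. The covariance matrix converges to that of $(S,T)$ by \eqref{eq:E} and Lemma \ref{lem:clt}. Lyapunov's condition holds with exponent $p$, since $n^{-1}\sum_t|Z_t|^p=O_p(1)$. This proves the first claim.

Next apply Lemma \ref{lem:exp} under $\PP^*$, with $e_t=\eta_t^*$ and $\rho_t=y_t(\hat\theta_n)/y_t(\theta)$. By Lemma \ref{lem:qml}, $\max_t\hat\eta_t^2=O_p(n^{1/p_1})=o_p(K_n)$, $\EE^*[\eta_t^{*4}]\pto\EE[\eta_t^4]$ and $n\varkappa^2=o_p(m_n^2)=o_p(n\delta)$. The event $\mathcal A$ is handled as before. The left side in Lemma \ref{lem:exp} vanishes at $\hat\theta_n$ and is minimized at $\hat\theta_n^*$. Hence $\sum_t\min\{1,\log^2\rho_t(\hat\theta_n^*)\}=o_p(n\delta)$. Together with \eqref{eq:fit} and Lemma \ref{lem:id}, this shows that the coordinates of $\hat\theta_n^*$ converge to $(1,0,1)$.

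In \eqref{eq:quad} we now have
\begin{align*}
\mathcal L(\theta)=-\frac1{\sqrt n}\sum_{t=1}^n(\eta_t^{*2}-1)\frac{\tilde Z_t(\theta)}{\bar y_t}.
\end{align*}
By Lemma \ref{lem:qml} and \eqref{eq:master}, replacing $\eta_t^{*2}-1$ by $\zeta_t^*=\eta_t^{*2}-\EE^*[\eta_t^{*2}]$ changes this by $o_p(m_n)$. At $\theta=\hat\theta_n$, the centered sum differs from $-S_n^*$ by a term whose conditional variance is at most $\Lambda_nn^{-1}\sum_tY_t^2=o_p(1)$. Only its third coordinate depends on $\theta$. To control this dependence, apply \eqref{eq:osc} to $\mathcal M^*(x)=(n\delta)^{-1/2}\sum_t\zeta_t^*(\dot P_t+\dot I_t)(x)/\bar y_t$, for which
\begin{align*}
\sup_x\EE^*[\dot{\mathcal M}^*(x)^2]\le\frac{\Lambda_n}n\sum_{t=1}^nW_t^2\big(U_t^2+\delta^{-1}e^{-\delta t/4}\big)=O_p(1).
\end{align*}
Thus $\mathcal L(\theta)=-S_n^*+o_p(m_n)$ uniformly on $\Nn$.

By passing to subsequences, we may assume that $m_n$ is bounded or tends to infinity. If it is bounded, then $\hat u=O_p(1)$. The parameter with $u=J^{-1}S_n^*$ then lies in $\Nn$ with probability tending to one, and we conclude as in Step 4 above. If $m_n\to\infty$, comparison with $u=0$ gives $u(\hat\theta_n^*,\hat\theta_n)=o_p(m_n)$, which is the claim in that case.
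\end{proof}

The last lemma uses the minimization formula for the ES of \cite{RU}. As in \cite{ZH}, no density is needed at the quantile.

\begin{lemma}
\label{lem:es}
The expansions \eqref{eq:es} and \eqref{eq:esstar} hold.
\end{lemma}

\begin{proof}
We treat both schemes together. Let $\theta$ be the estimator, $u=u(\theta,\bar\theta)=O_p(m_n)$, and let $\hat e_t$ be the residuals. With $\alpha_n=k_n/n$, define for a law $F'$
\begin{align*}
\mu(F')=\min_{\xi}\Big\{-\xi+\frac1{\alpha_n}\int(\xi-e)^+dF'(e)\Big\}.
\end{align*}
This is the ES at level $\alpha_n$, and the minimum is attained at any $\alpha_n$-quantile. For the empirical law of $n$ numbers it equals minus the average of the $k_n$ smallest. Thus $\mu(F_n)=\mu_\alpha+O(1/n)$ in the original scheme and $\mu(F_n)=\hat\mu_{n,\alpha}$ in the bootstrap scheme. Let $\mathbb F_n$ and $\hat{\mathbb F}_n$ be the empirical laws of the $e_t$ and the $\hat e_t$.

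Put $\mathbb G_n(\xi)=\alpha_n^{-1}\sqrt n\int(\xi-e)^+d(\mathbb F_n-F_n)(e)$. The quantity $\sqrt n\{\mu(\mathbb F_n)-\mu(F_n)\}$ lies between the values of $\mathbb G_n$ at the $\alpha_n$-quantiles of $\mathbb F_n$ and $F_n$. Both quantiles tend to $\xi_\alpha$ in probability. For $\varepsilon>0$,
\begin{align*}
\sup_{|\xi-\xi_\alpha|\le\varepsilon}|\mathbb G_n(\xi)-\mathbb G_n(\xi_\alpha)|\le\frac{\sqrt n}{\alpha_n}\int_{\xi_\alpha-\varepsilon}^{\xi_\alpha+\varepsilon}|\mathbb F_n(\xi)-F_n(\xi)|\,d\xi,
\end{align*}
and the right side has (conditional) mean at most $\varepsilon/\alpha_n$. Hence $\sqrt n\{\mu(\mathbb F_n)-\mu(F_n)\}$ equals $T_n+o_p(1)$ in the original scheme and $T_n^*+o_p(1)$ in the bootstrap scheme.

Next, \eqref{eq:ratio} and \eqref{eq:markov} give
\begin{align}
\label{eq:res}
\frac1n\sum_{t=1}^n\Big|e_t-\hat e_t-\frac{e_t\,u'Z_t}{2\sqrt n}\Big|=o_p(m_n/\sqrt n).
\end{align}
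Let $\mathcal T$ and $\hat{\mathcal T}$ index the $k_n$ smallest $e_t$ and $\hat e_t$, with ties broken arbitrarily. The difference $\mu(\hat{\mathbb F}_n)-\mu(\mathbb F_n)$ lies between the averages of $e_t-\hat e_t$ over $\mathcal T$ and over $\hat{\mathcal T}$.

Each of these sets differs from $\mathcal T_0=\{t:e_t<\xi_\alpha\}$ in $o_p(n)$ indices. Indeed, $\mathcal T$ and $\mathcal T_0$ are nested and both have $\alpha n+o_p(n)$ elements. Likewise $\hat{\mathcal T}$ and $\{t:\hat e_t<\xi_\alpha\}$ are nested. The latter set differs from $\mathcal T_0$ in $o_p(n)$ indices, because $n^{-1}\sum_t|e_t-\hat e_t|\pto0$ and $F$ is continuous. Since $n^{-1}\sum_te_t^2|Z_t|^2=O_p(1)$, the Cauchy--Schwarz inequality, \eqref{eq:res} and \eqref{eq:lln} yield
\begin{align*}
\sqrt n\{\mu(\hat{\mathbb F}_n)-\mu(\mathbb F_n)\}=\frac1{2k_n}\sum_{t\in\mathcal T_0}e_t\,u'Z_t+o_p(m_n)=-\frac{\mu_\alpha}2\,\Omega'u+o_p(m_n).
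\end{align*}
In particular $\hat\mu_{n,\alpha}\pto\mu_\alpha$. Finally, \eqref{eq:ratio} at $t=n+1$ gives
\begin{align*}
\Big(\frac{y_{n+1}(\theta)}{\bar y_{n+1}}\Big)^{1/2}=1+\frac{u'Z_{n+1}}{2\sqrt n}+o_p(m_n/\sqrt n).
\end{align*}
The ratios $\hES/\ES$ and $\hES^*/\hES$ are the product of this factor and $\mu(\hat{\mathbb F}_n)/\mu(F_n)$, up to $O_p(1/n)$ in the original scheme. Inserting the expansions of $u$ from Lemmas \ref{lem:qml} and \ref{lem:boot} completes the proof.
\end{proof}

\subsection{Derivation of Analytical Expressions}
\label{app:B}

\textit{The function $G$.} Recall that $g(y)=1/y+\log y-1$ and $y_R(z)=1+(R-1)e^{-z}$. Integration by parts and the substitution $y=y_R(z)$ give
\begin{align}
\label{eq:Gint}
-\int_0^\infty z\,\frac{d}{dz}g(y_R(z))\,dz=\int_0^\infty g(y_R(z))\,dz=\int_1^R\frac{g(y)}{y-1}\,dy=G(R).
\end{align}
Since $g(y)>0$ for $y\ne1$, the second expression shows that $G(R)>0$ for $R\ne1$. The closed form in \eqref{eq:G} follows from $\frac{d}{dR}\mathrm{Li}_2(1-R)=\log R/(1-R)$.

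\textit{Starting values.} A constant $v$ gives $R_n=vX_1$ and $R=v\tau^2\Gamma/(2w)$, where $\Gamma$ now stands for an independent copy of the gamma variable in Section \ref{sec:est}. A fixed finite average $\sum_j\pi_j\epsilon_j^2$ with positive weights gives $R_n=\sum_j\pi_j\eta_j^2$, by Lemma \ref{lem:vol}(iii).

Now let $c>0$. Then $\EE[\sigma_t^2]=w/c$, which is also the mean of the limit $2w/(\tau^2\Gamma)$. Hence $\sigma_t^2$ and $\epsilon_t^2$ are uniformly integrable, and the tail in \eqref{eq:tail} tends to zero in $L^1$ when $d\delta^2\to\infty$. The $d$-dependent approximation in the proof of Lemma \ref{lem:clt} then gives $n^{-1}\sum_t\epsilon_t^2\pto w/c$. The sample mean of the squared returns thus behaves like the constant $w/c$. In all these cases $R$ has a continuous distribution.

\textit{Constants in Table \ref{tab:1}.} For Gaussian innovations with density $\phi$, we have $\tau^2=2$, $\mu_\alpha=\phi(\xi_\alpha)/\alpha$ and
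\begin{align*}
\alpha^2\sigma_\alpha^2=\alpha(1+\xi_\alpha^2)+\xi_\alpha\phi(\xi_\alpha)-\{\phi(\xi_\alpha)+\alpha\xi_\alpha\}^2 .
\end{align*}
At $\alpha=0.05$ this gives $\sigma_\alpha^2/\mu_\alpha^2\approx1.429$. Moreover $G(4)\approx0.553$ and $G(0.1)\approx1.003$.

\begin{thebibliography}{99}

\bibitem[Berkes et al.(2003)]{BHK03} Berkes, I., L. Horv\'ath and P. Kokoszka (2003). GARCH processes: structure and estimation. \emph{Bernoulli} 9, 201--227.

\bibitem[Berkes et al.(2005)]{BHK05} Berkes, I., L. Horv\'ath and P. Kokoszka (2005). Near-integrated GARCH sequences. \emph{Annals of Applied Probability} 15, 890--913.

\bibitem[Beutner et al.(2024a)]{BHS} Beutner, E., A. Heinemann and S. Smeekes (2024a). A residual bootstrap for conditional Value-at-Risk. \emph{Journal of Econometrics} 238, 105554. arXiv:1808.09125.

\bibitem[Beutner et al.(2024b)]{BSS} Beutner, E., J. Schaumburg and B. Spanjers (2024b). Bootstrapping GARCH models under dependent innovations. Tinbergen Institute Discussion Paper 2024-008/III.

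\bibitem[Box and Jenkins(1970)]{BJ} Box, G. E. P. and G. M. Jenkins (1970). \emph{Time Series Analysis: Forecasting and Control}. Holden-Day.

\bibitem[Cavaliere et al.(2018)]{CPR} Cavaliere, G., R. S. Pedersen and A. Rahbek (2018). The fixed volatility bootstrap for a class of ARCH($q$) models. \emph{Journal of Time Series Analysis} 39, 920--941.

\bibitem[Dufresne(1990)]{Duf} Dufresne, D. (1990). The distribution of a perpetuity, with applications to risk theory and pension funding. \emph{Scandinavian Actuarial Journal} 1990, 39--79.

\bibitem[Fernandes et al.(2026)]{FHM} Fernandes, M., V. Henriques and E. F. Mendes (2026). Estimation risk in conditional expectiles. arXiv:2609.02673.

\bibitem[Francq and Zako\"{\i}an(2004)]{FZ04} Francq, C. and J.-M. Zako\"{\i}an (2004). Maximum likelihood estimation of pure GARCH and ARMA-GARCH processes. \emph{Bernoulli} 10, 605--637.

\bibitem[Francq and Zako\"{\i}an(2012)]{FZ12} Francq, C. and J.-M. Zako\"{\i}an (2012). Strict stationarity testing and estimation of explosive and stationary generalized autoregressive conditional heteroscedasticity models. \emph{Econometrica} 80, 821--861.

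\bibitem[Francq and Zako\"{\i}an(2015)]{FZ15} Francq, C. and J.-M. Zako\"{\i}an (2015). Risk-parameter estimation in volatility models. \emph{Journal of Econometrics} 184, 158--173.

\bibitem[Gao and Song(2008)]{GS} Gao, F. and F. Song (2008). Estimation risk in GARCH VaR and ES estimates. \emph{Econometric Theory} 24, 1404--1424.

\bibitem[Heinemann and Telg(2018)]{HT} Heinemann, A. and S. Telg (2018). A residual bootstrap for conditional Expected Shortfall. arXiv:1811.11557.

\bibitem[Jensen and Lange(2009)]{JL} Jensen, A. T. and T. Lange (2009). On IGARCH and convergence of the QMLE for misspecified GARCH models. CREATES Research Paper 2009-6.

\bibitem[Jensen and Rahbek(2004)]{JR} Jensen, S. T. and A. Rahbek (2004). Asymptotic inference for nonstationary GARCH. \emph{Econometric Theory} 20, 1203--1226.

\bibitem[Johansen and Nielsen(2016)]{JN} Johansen, S. and M. \O. Nielsen (2016). The role of initial values in conditional sum-of-squares estimation of nonstationary fractional time series models. \emph{Econometric Theory} 32, 1095--1139.

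\bibitem[Lumsdaine(1996)]{Lum} Lumsdaine, R. L. (1996). Consistency and asymptotic normality of the quasi-maximum likelihood estimator in IGARCH(1,1) and covariance stationary GARCH(1,1) models. \emph{Econometrica} 64, 575--596.

\bibitem[M\"uller and Elliott(2003)]{ME} M\"uller, U. K. and G. Elliott (2003). Tests for unit roots and the initial condition. \emph{Econometrica} 71, 1269--1286.

\bibitem[Nelson(1990)]{Nel} Nelson, D. B. (1990). ARCH models as diffusion approximations. \emph{Journal of Econometrics} 45, 7--38.

\bibitem[Pelagatti and Lisi(2009)]{PL} Pelagatti, M. and F. Lisi (2009). Variance initialisation in GARCH estimation. In \emph{Proceedings of S.Co. 2009}, Milan.

\bibitem[Rockafellar and Uryasev(2002)]{RU} Rockafellar, R. T. and S. Uryasev (2002). Conditional value-at-risk for general loss distributions. \emph{Journal of Banking and Finance} 26, 1443--1471.

\bibitem[Tao(2018)]{Tao} Tao, Y. (2018). Limit theory for moderate deviation from integrated GARCH processes. arXiv:1806.01229.

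\bibitem[Wong and Shen(1995)]{WS} Wong, W. H. and X. Shen (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Annals of Statistics} 23, 339--362.

\bibitem[Zwingmann and Holzmann(2016)]{ZH} Zwingmann, T. and H. Holzmann (2016). Asymptotics for the expected shortfall. arXiv:1611.07222.

\end{thebibliography}

\end{document}
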